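# Sharp Limits on Factor Strength and Sparsity in Network Assisted Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** An auxiliary network is known to speed up loading estimation when the factors are pervasive and the idiosyncratic covariance is sparse. We determine how far these two requirements can be relaxed, for serially independent Gaussian panels and a dense logistic latent space network. Suppose that $p$ units are observed over $T$ periods with $\log^3p\ll T\le p$, that the loadings are evenly spread over the units, and that the network signal diverges. Suppose also that the idiosyncratic covariance and its inverse have bounded absolute row sums, and that the covariance has at most $mp$ nonzero off-diagonal entries. Then the loadings can be estimated with vanishing relative error if and only if the common order of the factor eigenvalues dominates
$$\min\Big\{1,\ T^{-1/2}\Big(1+m/\sqrt{\log(e+m)}\Big)\Big\}.$$
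Without the network, the threshold is $p/T$. In this setting we find the minimax rate at every factor strength up to the pervasive one, with no logarithmic gap. We also show that the identifiability bound of Zhao, Fan and Zhang has the optimal order for an indefinite interaction matrix, and we find the larger optimal order for a definite one.

**Key words and phrases:** Approximate factor model, identifiability, latent space model, minimax lower bound, weak factors.

## 1. Introduction

Most of the theory of approximate factor models assumes pervasive factors, meaning that the eigenvalues of $B^\top B$ are of order $p$ for the $p\times r$ loading matrix $B$ (Bai, 2003). The idiosyncratic covariance $\Sigma_e$ is often assumed to be sparse as well (Fan et al., 2013; Bai and Liao, 2016). Onatski (2012) and Bai and Ng (2023) study principal components under weaker factors. Another line of work brings in side information, either covariates (Fan et al., 2016) or a network (Yu et al., 2020). Joint models for a network and high-dimensional node variables are analyzed by Li et al. (2025), Chen et al. (2026), and Lee and Xie (2026).

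Zhao, Fan and Zhang, cited below as ZFZ, let the centered loadings act as latent positions in a logistic network. The interaction matrix $\Omega$ of the network may be indefinite, and its smallest singular value is at least of order $v$. They show that the model is identifiable when $\Sigma_e$ has at most $cp^2v^4$ nonzero off-diagonal entries. For pervasive factors, their joint quasi-likelihood estimator has mean squared loading error
$$O_p\{\theta_{p,T}\log(p)/T+1/(pv^2)\},\qquad \theta_{p,T}=o(1).\tag{1.1}$$
This requires $D_p\ll p\sqrt{T/\log p}$ and $K_T\ll p$, where $D_p$ counts the large off-diagonal entries of $\Sigma_e$ and $K_T$ is the total size of the other off-diagonal entries.

In their identification argument, the network supplies the span of the loadings, and sparsity then fixes their scale. Neither step appears to need a strong factor. We therefore ask how weak the factors, and how dense $\Sigma_e$, can be. We give three answers for the Gaussian model of Section 2.

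First, identifiability is governed by an effective dimension $d$ and is lost at $D_p\asymp d^2$. With no further restriction on the loadings, this threshold is $p^2v^4$ for indefinite $\Omega$ and $p^2v^2$ for definite $\Omega$.

Second, for $T\gg\log^3p$, we prove a minimax lower bound at every factor strength. Its main ingredient is a random sparse covariance matrix that imitates a dense rank-one component of size
$$c\min\Big\{1,\ \frac{m}{\sqrt{T\log(e+m)}}\Big\},\qquad m=D_p/d.$$
The imitation succeeds even if the edge probabilities are known exactly.

Third, we attain the lower bound for $T\le p$. The only exception is a constant-factor window of $D_p$ around $d^2$, and it arises only when $d^2<T\log T$. In particular, the network can make factors estimable whose eigenvalues tend to zero.

The closest statistical idea is the estimation of a null location under sparse mean shifts by Fourier methods (Cai and Jin, 2010). For $n$ independent Gaussian observations of variance $\sigma^2$, of which $k\in(\sqrt n,n/4]$ are shifted, Kotekal and Gao (2024) obtain the squared rate $\sigma^2k^2/\{n^2\log(ek^2/n)\}$. They also report independent work of Carpentier and Verzelen. Treating the sample covariances as such observations predicts our logarithmic factor, but it proves neither bound. The $p^2$ sample covariances are functions of only $pT$ numbers, their variances are unknown, and the shifts must form a valid covariance matrix. We handle this with a compound Poisson interpolation in the lower bound, and with a statistic that needs no variance estimates in the upper bound.

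On the algebraic side, identification of low-rank plus sparse matrices through incoherence goes back to Chandrasekaran et al. (2011). Farnè (2026) quantifies when sparse residual links can reproduce a weak factor. He obtains a detection floor and attains it for known loadings and separated links. To our knowledge, the threshold with an unknown sparsity pattern and an estimated loading space has not been determined before.

The remainder has seven sections. Section 2 sets out the model and the estimator, and Section 3 states the results. Section 4 collects the lemmas. Sections 5–7 prove Theorems 1–3 in turn, and Section 8 records the limitations.

## 2. Model and Estimation

### 2.1 Model and parameter space

We write $\|X\|_2$, $\|X\|_F$, $\|X\|_*$, $\|X\|_1$ and $\|X\|_{\max}$ for the spectral norm, Frobenius norm, nuclear norm, maximum absolute column sum and maximum absolute entry. The $k$th largest singular value is $\sigma_k(X)$, and $J_p=I_p-p^{-1}\mathbf 1_p\mathbf 1_p^\top$.

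We observe a panel
$$Y_t=Bf_t+e_t,\qquad f_t\sim\mathcal N(0,I_r),\quad e_t\sim\mathcal N(0,\Sigma_e),\qquad t=1,\dots,T,$$
and a symmetric adjacency matrix $A$ with zero diagonal, where for $i<j$,
$$\operatorname{logit}\Pr(A_{ij}=1)=\Theta_{ij},\qquad \Theta=H+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top,\qquad H=J_pB\Omega B^\top J_p .$$
The matrix $\Omega$ is symmetric. All the $f_t$, $e_t$ and $A_{ij}$, $i<j$, are independent. Let $b_i^\top$ be the $i$th row of $B$, and let $\Pi$ be the orthogonal projection onto the column space of $(B,\mathbf 1_p)$.

Fix nonnegative integers $r_+,r_-$ with $r=r_++r_-\ge1$, and a constant $M\ge5r$. The numbers $\tau\in(0,p]$, $d_0\in[1,p]$, $D_p\ge0$, $K_T\ge0$ and $v_\pm\in(0,1]$ may vary with $p$. By convention $v_+=1$ if $r_+=0$, and $v_-=1$ if $r_-=0$. The parameter space $\Xi$ consists of all $(B,\Sigma_e,\Omega,\alpha)$ that satisfy the following assumptions.

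**Assumption 1.** $\tau/M\le\sigma_r^2(J_pB)\le\sigma_1^2(B)\le M\tau$, and $\max_i\Pi_{ii}\le M/d_0$.

**Assumption 2.** $\Sigma_e$ is positive definite and $\max\{\|\Sigma_e\|_1,\|\Sigma_e^{-1}\|_1\}\le M$. After at most $D_p$ off-diagonal entries are removed, the absolute values of the remaining off-diagonal entries sum to at most $K_T$.

**Assumption 3.** $\|\Theta\|_{\max}\le M$. The matrix $H$ has $r_+$ eigenvalues at least $pv_+$ and $r_-$ eigenvalues at most $-pv_-$.

The number $\tau$ is the factor strength, and ZFZ take $\tau=p$. The choice $d_0=1$ imposes no restriction, as in their identifiability theorem. If $\max_i\|b_i\|_2^2=O(\tau/p)$, as in their estimation theorems, we may take $d_0=p$ after enlarging $M$. We call the loadings *evenly spread* when $d_0=p$. Define
$$v=\min(v_+,v_-),\qquad d=\max(d_0,\ pv_+v_-),\qquad m=D_p/d,\qquad M_1=17M^2 .$$
Then $\max(1,pv^2)\le d\le p$. We refer to $pv^2$ as the network signal.

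Let $F=(f_1,\dots,f_T)$, $S_f=FF^\top/T$ and $S_y=T^{-1}\sum_tY_tY_t^\top$. ZFZ normalize the factors by their sample second moment. Accordingly, our target is $B_F=BS_f^{1/2}$, and the loss of an estimator $\widetilde B$ is
$$\ell(\widetilde B)=\tau^{-1}\min_{O^\top O=I_r}\|\widetilde BO-B_F\|_F^2 .$$
For $\tau=p$ this is the loss in (1.1). Since $\tau^{-1}\|B_F-B\|_F^2=O_p(1/T)$, consistency for $B_F$ is equivalent to consistency for $B$.

Throughout, $p,T\to\infty$, and $O_p$ statements are uniform over $\Xi$. The positive constants $c$ and $C$ depend only on $r$ and $M$, and may change from line to line.

### 2.2 Estimation

**The span.** Let $L_A(\Theta)=\sum_{i<j}\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\}$. Following the convex approach of Ma et al. (2020), let $\widehat\Theta$ minimize
$$L_A(\Theta)+C_0\sqrt p\,\|\Theta\|_*$$
over symmetric matrices with $\|\Theta\|_{\max}\le M$. Here $C_0$ is the absolute constant in Lemma 2.

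Let $\widehat U$ contain orthonormal eigenvectors of $J_p\widehat\Theta J_p$, orthogonal to $\mathbf 1_p$, for the $r$ eigenvalues of largest absolute value. In the matrix $(\widehat U,\mathbf 1_p/\sqrt p)$, shrink every row longer than $\sqrt{M_1/d}$ to that length. Call the result $\widehat G$, with rows $g_i^\top$. Note that $\|\widehat G\|_2\le1$.

**The scale.** For $h>0$ and a symmetric $(r+1)\times(r+1)$ matrix $\Lambda$, define
$$\Psi_{ij}=\prod_{t=1}^T\Big\{1+\frac{\mathrm ih}{T}\big(Y_{it}Y_{jt}-g_i^\top\Lambda g_j\big)\Big\},\qquad Z_h(\Lambda)=\frac1h\sum_{i\ne j}g_ig_j^\top\operatorname{Im}\Psi_{ij},$$
where $\mathrm i^2=-1$. Products of this form are familiar from the central limit theory of McLeish (1974). If $a$ is the residual covariance of the pair $(i,j)$, the mean of $h^{-1}\operatorname{Im}\Psi_{ij}$ is close to $\sin(ha)/h$. Small residuals are thus kept, while large ones are capped near $1/h$.

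Start from $\Lambda_0=\widehat G^\top S_y\widehat G$. For a small constant $c_0$, put
$$\delta_k=2^{1-k}(r+1)M,\qquad h_k=c_0\min\Big\{d/\delta_k,\ \sqrt{T\log(e+\sqrt T\delta_k)}\Big\}.$$
For each $k\ge0$ with $\delta_k\ge T^{-1/2}$, round the entries of $\Lambda_k$ to the nearest multiples of $\delta_k/(r+1)$. Call the rounded matrix $\bar\Lambda_k$, and set
$$\Lambda_{k+1}=\bar\Lambda_k+\mathcal P_{2\delta_k}\{Z_{h_k}(\bar\Lambda_k)\},$$
where $\mathcal P_\delta$ is the projection onto the Frobenius ball of radius $\delta$. The rounding is Le Cam's discretization device, and it removes the need for sample splitting.

Let $\widehat\Lambda$ be the last iterate. Choose $\widehat B\in\mathbb R^{p\times r}$ to minimize $\|\widehat B\widehat B^\top-\widehat G\widehat\Lambda\widehat G^\top\|_F$. The procedure uses $r$, $M$ and $d$, but not $\tau$, $D_p$ or $K_T$. Once $\widehat G$ is available, it takes $O(p^2T\log T)$ operations.

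## 3. Theoretical Results

**Theorem 1.** *Let $K_T=0$.*

*(i) There is a constant $c>0$ such that, if $D_p+d\le cd^2$, the distribution of the data determines $(BB^\top,\Sigma_e,\Theta)$ within $\Xi$.*

*(ii) If $D_p\ge2d^2$ and $p\ge8r$, two points of $\Xi$ with different $BB^\top$ give the same distribution.*

Take $d_0=1$ and let $pv_+v_-$ be large. The threshold is then $p^2v_+^2v_-^2$. For indefinite $\Omega$ with $v_+=v_-=v$, the order $p^2v^4$ found by ZFZ cannot be improved. For definite $\Omega$, it improves to $p^2v^2$. The difference arises because an indefinite form allows a loading direction to concentrate on about $pv^2$ units while the edge probabilities stay away from zero and one.

For estimation, define
$$\tau_*=\begin{cases}\min\Big\{1,\ \dfrac1{\sqrt T}\Big(1+\dfrac m{\sqrt{\log(e+m)}}\Big)+\dfrac{K_T}d\Big\},&D_p<2d^2,\\[2mm]1,&D_p\ge2d^2,\end{cases}$$
and
$$\mathcal R_{p,T}=\min\Big\{1,\ \frac1{pv^2+T\tau/p}+\frac1{T\tau}+\frac{\tau_*^2}{\tau^2}\Big\}.$$

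**Theorem 2.** *If $T\gg\log^3p$, there is a constant $c>0$ such that*
$$\liminf_{p\to\infty}\ \inf_{\widetilde B}\ \sup_\Xi\ \Pr\{\ell(\widetilde B)\ge c\,\mathcal R_{p,T}\}\ge1/10 .$$
*The same holds with $\min\{1,\tau_*^2/\tau^2\}$ in place of $\mathcal R_{p,T}$ if $\Theta$ is revealed, and with $\min\{1,p/(T\tau)\}$ if $A$ is not observed.*

Theorem 1 locates the loss of identifiability only up to a constant factor. The upper bound excludes this window when it matters.

**Assumption 4.** At least one of $D_p\le c_*d^2$, $D_p\ge2d^2$ and $d^2\ge T\log T$ holds.

This assumption is automatic for evenly spread loadings with $T\le p$.

**Theorem 3.** *There are constants $c_0,c_*>0$ and $C_*\ge1$ such that the following hold under Assumption 4.*

*(i) If $pv^2\ge C_*$, then*
$$\ell(\widehat B)=O_p\Big(\frac1{pv^2}+\frac1{T\tau}+\frac{\tau_*^2}{\tau^2}\Big).$$

*(ii) If $T\le p\max(1,\tau)$, then one of $\widehat B$, the principal components estimator and the zero matrix has loss $O_p(\mathcal R_{p,T})$. The choice depends only on $T$ and the numbers that define $\Xi$.*

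Hence $\mathcal R_{p,T}$ is the minimax rate under Assumption 4 whenever $\log^3p\ll T\le p\max(1,\tau)$. At $\tau=p$, part (i) gives $O_p\{1/(pv^2)\}$, so the first term of (1.1) is avoidable in this model. The consistency threshold needs no upper bound on $T$.

**Corollary 1.** *Suppose that Assumption 4 holds, $T\gg\log^3p$ and $pv^2\to\infty$. An estimator with $\ell(\widetilde B)=o_p(1)$ uniformly over $\Xi$ exists if and only if $\tau/\tau_*\to\infty$. In that case $\widehat B$ is such an estimator.*

For example, take evenly spread loadings with $\log^3p\ll T\le p$ and $pv^2\to\infty$. If $D_p=O(p)$ and $K_T=0$, the network lowers the threshold for the factor strength from $p/T$ to $T^{-1/2}$. For general $D_p$ and $K_T$, factors with $\tau\asymp1$ are consistently estimable exactly when
$$D_p\ll p\sqrt{T\log T}\qquad\text{and}\qquad K_T\ll p .$$
In this setting, the sparsity conditions of ZFZ therefore already make pervasiveness unnecessary. For factors of constant strength, their condition on $K_T$ is exact, and the logarithm in their condition on $D_p$ moves from the denominator to the numerator.

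## 4. Some Useful Notations and Lemmas

Write $\varepsilon=(pv^2)^{-1/2}$, $L_F=B_FB_F^\top$ and $\mathcal E=(e_1,\dots,e_T)$. A unit vector is *flat* on a set $\mathcal I$ of even size if its entries are $\pm|\mathcal I|^{-1/2}$ on $\mathcal I$, vanish elsewhere, and sum to zero.

Lemmas 1 and 2 are quoted. Lemmas 3–5 serve the upper bounds, and Lemmas 6–8 serve the lower bounds.

**Lemma 1** (Tu et al., 2016, Lemma 5.4). *For $X_1,X_2\in\mathbb R^{p\times r}$ with $\sigma_r(X_2)>0$,*
$$\min_{O^\top O=I_r}\|X_1O-X_2\|_F^2\le\frac{\|X_1X_1^\top-X_2X_2^\top\|_F^2}{2(\sqrt2-1)\sigma_r^2(X_2)} .$$

**Lemma 2** (Vershynin, 2018, Theorem 4.4.5 and Corollary 4.4.8). *There is an absolute constant $C_0$ such that $\Pr(\|A-\mathrm EA\|_2>2C_0\sqrt p)\le4e^{-p}$. A $p\times T$ standard normal matrix has spectral norm $O_p(\sqrt p+\sqrt T)$.*

**Lemma 3.** *Every point of $\Xi$ satisfies $\max_i\Pi_{ii}\le M_1/d$.*

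**Proof:** Let $P$ project onto the column space of $H$, which equals that of $J_pB$. Every nonzero eigenvalue $x$ of $H$ satisfies $(x-pv_+)(x+pv_-)\ge0$. Therefore
$$p^2v_+v_-P\preceq H^2-p(v_+-v_-)H .$$
Since $H=J_p\Theta J_p$, we have $\|H\|_{\max}\le4M$. Comparing diagonal entries gives $P_{ii}\le(16M^2+4M)/(pv_+v_-)$. Thus $\Pi_{ii}=P_{ii}+1/p\le M_1/(pv_+v_-)$. Assumption 1 also gives $\Pi_{ii}\le M_1/d_0$. ∎

**Lemma 4.** *With probability at least $1-4e^{-p}$, there is a matrix $G$, depending on the data only through $A$, with $G^\top G=I_{r+1}$, $GG^\top=\Pi$ and $\|\widehat G-G\|_F\le C\varepsilon$.*

**Proof:** Work on the event $\|A-\mathrm EA\|_2\le2C_0\sqrt p$, and put $\Delta=\widehat\Theta-\Theta$. Strong convexity of the logistic loss on $[-M,M]$ gives
$$L_A(\widehat\Theta)-L_A(\Theta)\ge c\sum_{i\ne j}\Delta_{ij}^2-C_0\sqrt p\,\|\Delta\|_* .$$
Let $Q$ project onto the null space of $\Theta$, and set $\Delta_2=Q\Delta Q$ and $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2r+4$, and $\|\widehat\Theta\|_*\ge\|\Theta\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. The optimality of $\widehat\Theta$ yields
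$$c\sum_{i\ne j}\Delta_{ij}^2\le2C_0\sqrt p\,\|\Delta_1\|_*\le C\sqrt p\,\|\Delta\|_F .$$
As $\sum_i\Delta_{ii}^2\le4M^2p$, it follows that $\|\Delta\|_F\le C\sqrt p$.

By the Eckart–Young theorem, $\|(I_p-\widehat U\widehat U^\top)H\|_F\le2\|\Delta\|_F$. Since $\sigma_r(H)\ge pv$, the sines of the principal angles between the column spaces of $\widehat U$ and $H$ are at most $C\varepsilon$. The latter space therefore has an orthonormal basis $U$ with $\|\widehat U-U\|_F\le C\varepsilon$.

Take $G=(U,\mathbf 1_p/\sqrt p)$. By Lemma 3, its rows lie in the ball of radius $\sqrt{M_1/d}$. Shrinking the estimated rows onto that ball cannot increase the error. ∎

Let $\mathcal G$ be the event on which Lemma 4 holds, $I_r/2\preceq S_f\preceq2I_r$, and $T^{-1}\sum_t\|f_t\|_2^4\le4r^2$. It depends only on $(A,F)$, and its probability tends to one uniformly. On $\mathcal G$, put $\Lambda_F=G^\top L_FG$. Then
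$$L_F=G\Lambda_FG^\top,\qquad\|\Lambda_F\|_F\le C\tau,\qquad\|L_F-\widehat G\Lambda_F\widehat G^\top\|_F\le C\tau\varepsilon .\tag{4.1}$$

**Lemma 5.** *Condition on $(A,F)\in\mathcal G$, and suppose that $\tau\le\sqrt d$ and $\varepsilon\le1$. Fix $h>0$, $\delta\le\delta_0$ and a symmetric $\Lambda$ with $\|\Lambda-\Lambda_F\|_F\le2\delta$. There is a nonrandom matrix $Z^*$ such that*
$$\|Z^*-(\Lambda_F-\Lambda)\|_F\le C\Big\{\frac mh+\frac{K_T}d+\tau\varepsilon+\delta\Big(\varepsilon+\frac{h^2\delta^2}{d^2}\Big)\Big\},\tag{4.2}$$
$$\mathrm E\|Z_h(\Lambda)-Z^*\|_F^2\le C\big(\tau+e^{Ch^2/T}\big)/T .\tag{4.3}$$

**Proof:** The proof has three steps. Step I defines $Z^*$ and proves (4.2). Steps II and III bound the bias and the variance in (4.3).

Put $\kappa=h^2/T$ and $w_{ij}=\|g_i\|_2\|g_j\|_2$. We have
$$w_{ij}\le M_1/d,\qquad\sum_{i,j}w_{ij}^2\le(r+1)^2,\qquad\sum_{i,j}w_{ij}|\Sigma_{e,ij}|\le(r+1)M.\tag{4.4}$$
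The conditional mean of $Y_{it}Y_{jt}-g_i^\top\Lambda g_j$ is
$$a_{ijt}=\Sigma_{e,ij}+(b_i^\top f_t)(b_j^\top f_t)-g_i^\top\Lambda g_j .$$

**Step I:** Let $\Delta=\Lambda_F-\Lambda$ and $N=L_F-\widehat G\Lambda_F\widehat G^\top$. The time average of $a_{ijt}$ is $a_{ij}=\Sigma_{e,ij}+N_{ij}+g_i^\top\Delta g_j$. Define
$$Z^*=h^{-1}\sum_{i\ne j}g_ig_j^\top\sin(ha_{ij}).$$

Changing $a$ by $x$ changes $\sin(ha)/h$ by at most $\min(2/h,|x|)$. By (4.4) and Assumption 2, deleting $\Sigma_{e,ij}$ from every $a_{ij}$ changes $Z^*$ by at most $(M_1/d)(2D_p/h+K_T)$ in Frobenius norm. Deleting $N_{ij}$ next costs at most $\sum w_{ij}|N_{ij}|\le C\tau\varepsilon$, by (4.1).

Now $|g_i^\top\Delta g_j|\le2\delta w_{ij}$ and $|\sin(hx)/h-x|\le h^2|x|^3$. Linearizing the sine therefore costs at most $Ch^2\delta^3/d^2$. Adding the terms with $i=j$ costs at most $C\delta/d\le C\delta\varepsilon$. The resulting matrix is $\widehat G^\top\widehat G\Delta\widehat G^\top\widehat G$, which is within $C\delta\varepsilon$ of $\Delta$. This proves (4.2).

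**Step II:** Let $s_{ij}=T^{-1}\sum_ta_{ijt}^2$. On $\mathcal G$,
$$s_{ij}\le C\{\Sigma_{e,ij}^2+\|b_i\|_2^2\|b_j\|_2^2+(1+\tau)^2w_{ij}^2\}.$$
Lemma 3 gives $\|b_i\|_2^2\le C\tau/d$, and we also have $\|B\|_F^2\le C\tau$. Using $\tau^2\le d$ and (4.4), we obtain
$$\max_{i,j}s_{ij}\le C,\qquad\sum_{i,j}w_{ij}s_{ij}\le C.\tag{4.5}$$

By independence over time, $\mathrm E\Psi_{ij}=\prod_t(1+\mathrm iha_{ijt}/T)$. Since $|(1+\mathrm ix)e^{-\mathrm ix}-1|\le x^2/2$ for real $x$,
$$|\mathrm E\Psi_{ij}-e^{\mathrm iha_{ij}}|\le e^{\kappa s_{ij}/2}-1\le\kappa s_{ij}e^{C\kappa}.$$
By (4.5), $\|\mathrm EZ_h(\Lambda)-Z^*\|_F\le C\kappa e^{C\kappa}/h$. This is at most $Ce^{C\kappa}/\sqrt T$ after enlarging $C$.

**Step III:** Let $\rho_{ij}=|\mathrm E\Psi_{ij}|$, and let $W$ have entries $w_{ij}\rho_{ij}1_{\{i\ne j\}}$. Since $\rho_{ij}^2\le e^{\kappa s_{ij}}\le1+s_{ij}e^{C\kappa}$, (4.4) and (4.5) give
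$$\|W\|_F^2\le C(1+e^{C\kappa}/d).$$

Fix $i,j,k,l$, and write $c_t=\operatorname{cov}(Y_{it}Y_{jt},Y_{kt}Y_{lt})$. Then
$$\mathrm E\Psi_{ij}\overline{\Psi_{kl}}=\prod_t\Big\{\Big(1+\frac{\mathrm iha_{ijt}}T\Big)\Big(1-\frac{\mathrm iha_{klt}}T\Big)+\frac{h^2c_t}{T^2}\Big\}.$$
In each factor, the first summand has modulus at least one. Hence
$$|\operatorname{cov}(\Psi_{ij},\Psi_{kl})|\le\rho_{ij}\rho_{kl}\Big\{\exp\Big(\frac\kappa T\sum_t|c_t|\Big)-1\Big\}.$$

Let $X_{ij}=|\Sigma_{e,ij}|$ and $V_{ij}=\|b_i\|_2\|b_j\|_2$. The fourth moment formula for $\mathcal N(Bf_t,\Sigma_e)$ gives $T^{-1}\sum_t|c_t|\le x+y$, where
$$x=X_{ik}X_{jl}+X_{il}X_{jk}\le C,$$
$$y=2(V_{ik}X_{jl}+V_{il}X_{jk}+V_{jk}X_{il}+V_{jl}X_{ik})\le C\tau/d .$$
By convexity,
$$e^{\kappa(x+y)}-1\le\kappa xe^{2\kappa x}+\kappa ye^{2\kappa y}\le\kappa xe^{C\kappa}+\kappa y(1+Ce^{C\kappa}\tau/d).$$

We have $\|X\|_2\le M$ and $\|V\|_2\le C\tau$. Summing over $i,j,k,l$ gives
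$$\sum W_{ij}W_{kl}\,x=2\operatorname{tr}(WXWX)\le C\|W\|_F^2,$$
$$\sum W_{ij}W_{kl}\,y=8\operatorname{tr}(WVWX)\le C\tau\|W\|_F^2 .$$
Each entry of $Z_h(\Lambda)$ thus has variance at most
$$CT^{-1}(1+e^{C\kappa}/d)(e^{C\kappa}+\tau+e^{C\kappa}\tau^2/d).$$
Because $\tau^2\le d$, this is at most $C(\tau+e^{C\kappa})/T$ after enlarging $C$. Together with Step II, this proves (4.3). ∎

For the lower bounds, put $q=2\lceil d/8\rceil$ and $q'=2\lfloor p/(4r)\rfloor$. For $p\ge8r$,
$$d/4\le q\le2d,\qquad q(q-1)\le2d^2,\qquad q'\ge p/(4r),\qquad q+(r-1)q'\le p .$$
Choose flat vectors $u_1,\dots,u_r$ on disjoint sets of sizes $q,q',\dots,q'$. Write $u=u_1$ and $U=(u_1,\dots,u_r)$, and define
$$B_\gamma=U\operatorname{diag}(\sqrt{\tau+\gamma},\sqrt\tau,\dots,\sqrt\tau).$$

**Lemma 6.** *Let $p\ge8r$. For every $\gamma\in[0,\tau]$ there is an $\Omega_\gamma$ such that $(B_\gamma,\Omega_\gamma,\alpha=0)$ satisfies Assumptions 1 and 3, and $\Theta$ does not depend on $\gamma$.*

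**Proof:** If $r_+r_-=0$, let $\Gamma=\pm pvI_r$ with the required sign. Otherwise, let $\Gamma$ be block diagonal with leading block
$$p\begin{pmatrix}0&\sqrt{v_+v_-}\\\sqrt{v_+v_-}&v_+-v_-\end{pmatrix},$$
whose eigenvalues are $pv_+$ and $-pv_-$. Complete the diagonal with $r_+-1$ copies of $pv_+$ and $r_--1$ copies of $-pv_-$. Since $J_pU=U$, we can choose $\Omega_\gamma$ so that $\Theta=H=U\Gamma U^\top$.

In the definite case $d\ge pv$, so the entries of $H$ on the first block are at most $pv/q\le4$ in absolute value. In the indefinite case they vanish, and the entries between the first two blocks are at most $p\sqrt{v_+v_-/(qq')}\le4\sqrt r$. All other entries are at most $p/q'\le4r$. Finally, $\Pi_{ii}\le(4r+1)/d\le M/d_0$, and the squared singular values of $B_\gamma$ lie in $[\tau,2\tau]$. ∎

The next lemma uses the duality between polynomial inequalities and moment matching, as in Lepski et al. (1999) and Cai and Low (2011). We need to control the first absolute moment as well as the total mass.

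**Lemma 7.** *For $a,\mu>0$ and an integer $n\ge2$, there is a finite signed measure $\nu$ on $[-a,a]$ such that*
$$\int x\,d\nu=\mu,\qquad\int x^kd\nu=0\quad(2\le k\le n),$$
$$\int|x|\,d|\nu|\le2\mu,\qquad|\nu|(\mathbb R)\le8\mu n/a .$$

**Proof:** Let $Q$ be a polynomial of degree less than $n$, with supremum norm $\|Q\|$ on $[-1,1]$. Bernstein's inequality gives $|Q'(x)|\le2n\|Q\|$ for $|x|\le1/2$. With $\mathcal K=\{x:1/(4n)\le|x|\le1\}$, this implies $\|Q\|\le\max_{\mathcal K}|Q|+\|Q\|/2$. Hence $|Q(0)|\le2\max_{\mathcal K}|Q|$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\zeta$ on $\mathcal K$ with $|\zeta|(\mathcal K)\le2$ and $\int Q\,d\zeta=Q(0)$ for all such $Q$. The measure defined by
$$\int\phi\,d\nu=\mu\int\frac{\phi(ax)}{ax}\,\zeta(dx)$$
has the four properties. ∎

Call $\gamma>0$ *concealable* if there are random matrices $\Sigma^{(0)}$ and $\Sigma^{(1)}$, all of whose values satisfy Assumption 2, such that the mixtures
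$$P_0=\mathrm E\,\mathcal N(0,\Sigma^{(0)})^{\otimes T},\qquad P_1=\mathrm E\,\mathcal N(0,\Sigma^{(1)}+\gamma uu^\top)^{\otimes T}$$
are within $1/4$ in total variation.

**Lemma 8.** *Suppose that $D_p<2d^2$ and $T\gg\log^3p$, and let $c_1=10^{-4}$. For all large $p$, every positive $\gamma\le c_1\min\{1,m/\sqrt{T\log(e+m)}\}$ is concealable.*

**Proof:** Step I constructs a path of random matrices joining the two priors. Step II differentiates the power of a test along the path. Step III bounds the derivative by a calculation under independent standard normal variables.

Outside the support of $u$, both matrices will equal $2I$, so we work with $q$ coordinates. Sign changes of coordinates preserve Assumption 2. We may therefore assume that every entry of $\gamma uu^\top$ equals $\mu=\gamma/q$. Put
$$n=\lceil4\log(e+m)\rceil,\qquad a=\sqrt{n/(16T)} .$$
Since $m\le2p$, we have $n\le C\log p$ and $1/(4a)=\sqrt{T/n}\gg\log p$. In particular,
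$$a\to0,\qquad p^2\sqrt T\,e^{-1/(4a)}\to0.\tag{4.6}$$
Take $\nu$ from Lemma 7, with Jordan decomposition $\nu=\nu^+-\nu^-$.

**Step I:** For $s\in[0,1]$, let $W_s$ be a symmetric $q\times q$ matrix with zero diagonal and independent entries above it. Each entry is $s\mu$ plus the sum of the points of a Poisson process with intensity $(1-s)\nu^++s\nu^-$. Set
$$\Sigma^{(0)}=2I_q+W_0,\qquad\Sigma^{(1)}=2I_q+W_1-\gamma uu^\top .$$
In both matrices, an off-diagonal entry vanishes unless its Poisson process has a point. The expected number of nonzero off-diagonal entries is at most
$$q^2\cdot8\mu n/a=32q\gamma\sqrt{nT}\le150c_1D_p ,$$
where we used $q\le2d$ and $n\le5\log(e+m)$.

Let $\xi$ be the sum of the absolute values of the points in one row. Then
$$\log\mathrm Ee^{\xi/a}\le q\int(e^{|x|/a}-1)\,d|\nu|\le4\gamma/a .$$
The absolute row sum of $W_s$ is at most $\gamma+\xi$, and $\gamma\le1/20$. Hence, for every $s$,
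$$\Pr(\|W_s\|_1>1/2)\le qe^{-1/(4a)}.\tag{4.7}$$

For $b=0,1$, replace $\Sigma^{(b)}$ by $2I_q$ if $\|W_b\|_1>1/2$ or if it has more than $D_p$ nonzero off-diagonal entries. By Markov's inequality, (4.6) and (4.7), this happens with probability at most $0.02$ for large $p$. After the replacement, $\|\Sigma^{(b)}-2I_q\|_1\le1$, and Assumption 2 always holds.

**Step II:** Fix a test $\phi:\mathbb R^{q\times T}\to[0,1]$. For symmetric $W$ with zero diagonal and $\|W\|_1<2$, let $\Phi(W)$ be the mean of $\phi$ under $\mathcal N(0,2I_q+W)^{\otimes T}$. Let $I^{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $\partial_{ij}$ be the derivative in this direction. For $\|W\|_1\le3/2$, the Fisher information in this direction is at most $4T$. Thus $|\partial_{ij}\Phi|\le2\sqrt T$.

By mollifying a Lipschitz function of $\|W\|_1$, choose a smooth function $\chi$ with values in $[0,1]$ and $|\partial_{ij}\chi|\le C$. Choose it to equal one for $\|W\|_1\le1$ and zero for $\|W\|_1\ge3/2$. Then $\widetilde\Phi=\chi\Phi$ is smooth and compactly supported, and $|\partial_{ij}\widetilde\Phi|\le C\sqrt T$.

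Each entry of $W_s$ has characteristic function
$$y\mapsto\exp\Big\{\mathrm is\mu y+\int(e^{\mathrm ixy}-1)(\nu^+-s\nu)(dx)\Big\}.$$
Fourier inversion therefore gives $\frac{\mathrm d}{\mathrm ds}\mathrm E\widetilde\Phi(W_s)=\mathrm E\,\mathcal A(W_s)$, where
$$\mathcal A(W)=\sum_{i<j}\Big[\mu\,\partial_{ij}\widetilde\Phi(W)-\int\{\widetilde\Phi(W+xI^{ij})-\widetilde\Phi(W)\}\,\nu(dx)\Big].$$
For every $W$, Lemma 7 gives $|\mathcal A(W)|\le Cq^2\mu\sqrt T\le Cq\sqrt T$. By (4.6) and (4.7), the event $\|W_s\|_1>1/2$ contributes $o(1)$ to the derivative, uniformly in $s$ and $\phi$.

**Step III:** Fix $W$ with $\|W\|_1\le1/2$. For large $p$, $\chi=1$ near every point that appears in $\mathcal A(W)$. Decompose
$$2I_q+W+xI^{ij}=(I_q+xI^{ij})+(I_q+W).$$
Let $X$ be a $q\times T$ standard normal matrix. Let $X'$ be independent of $X$, with independent $\mathcal N(0,I_q+W)$ columns. Applying Mehler's formula to the likelihood ratio of $\mathcal N(0,I_q+xI^{ij})^{\otimes T}$ gives
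$$\Phi(W+xI^{ij})=\sum_{k\ge0}x^k\,\mathrm E\{\phi(X+X')R_{ij,k}\},$$
where
$$R_{ij,k}=\sum_{k_1+\dots+k_T=k}\ \prod_{t=1}^T\mathcal H_{k_t}(X_{it})\mathcal H_{k_t}(X_{jt})$$
and the $\mathcal H_k$ are the orthonormal Hermite polynomials.

For $i<j$ and $k\ge1$, all these products are distinct members of the Hermite basis. The $R_{ij,k}$ are therefore mutually orthogonal, with $\mathrm ER_{ij,k}^2=\binom{T+k-1}k$. The moment identities of Lemma 7 cancel all terms with $k\le n$, which leaves
$$\mathcal A(W)=-\mathrm E\Big\{\phi(X+X')\sum_{i<j}\sum_{k>n}R_{ij,k}\int x^kd\nu\Big\}.$$
Since $|\int x^kd\nu|\le2\mu a^{k-1}$, the Cauchy–Schwarz inequality gives
$$\mathcal A(W)^2\le\frac{2\gamma^2}{a^2}\sum_{k>n}\binom{T+k-1}ka^{2k}\le\frac{2\gamma^2}{a^2}e^{-n}(1-ea^2)^{-T}\le\frac{2\gamma^2}{a^2}e^{-n/2}.$$
The last step uses $ea^2\le1/2$ and $2eTa^2\le n/2$.

Now $\gamma^2/a^2\le16c_1^2m^2$ and $e^{-n/2}\le(e+m)^{-2}$, so $|\mathcal A(W)|\le0.01$. Integrating over $s$ and allowing for the two replacements in Step I, we obtain
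$$\Big|\int\phi\,dP_1-\int\phi\,dP_0\Big|\le0.05+o(1)$$
uniformly in $\phi$. ∎

## 5. Proof of Theorem 1

Parts I and II prove statements (i) and (ii), respectively.

**Part I:** Suppose that two points of $\Xi$ give the same distribution, and mark the second with primes. The diagonal of $\Theta$ does not enter the distribution, so at first we know only that $\Delta=\Theta-\Theta'$ is diagonal.

Both $\Pi$ and $\Pi'$ fix $\mathbf 1_p$, and $\Pi H=H$ and $H'\Pi'=H'$. Hence $(I_p-\Pi)\Delta(I_p-\Pi')=0$, that is,
$$\Delta=\Pi\Delta+\Delta\Pi'-\Pi\Delta\Pi' .$$
Taking diagonal entries and using Lemma 3 gives $\|\Delta\|_2\le(3M_1/d)\|\Delta\|_2$. The hypothesis implies $d\ge1/c$, so $\Delta=0$ for small $c$. It follows that $H=H'$ and $\Pi=\Pi'$.

Now put $X=BB^\top-B'B'^\top=\Sigma_e'-\Sigma_e$. Since $X=\Pi X\Pi$, we have $X_{ij}^2\le\Pi_{ii}\Pi_{jj}\|X\|_F^2$. At most $2D_p$ off-diagonal entries of $X$ are nonzero. Therefore
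$$\|X\|_F^2\le\{2M_1^2D_p/d^2+(r+1)M_1/d\}\,\|X\|_F^2 .$$
For small $c$, this forces $X=0$.

**Part II:** Let $\gamma=\min(1,\tau)$. The points
$$(B_0,\ 2I_p+\gamma uu^\top,\ \Omega_0,\ 0)\qquad\text{and}\qquad(B_\gamma,\ 2I_p,\ \Omega_\gamma,\ 0)$$
lie in $\Xi$, by Lemma 6 and because $q(q-1)\le2d^2$. They have the same $\Theta$ and the same $BB^\top+\Sigma_e$, but different $BB^\top$. ∎

## 6. Proof of Theorem 2

It suffices to prove the bound separately for each of the three terms of $\mathcal R_{p,T}$, truncated at one. Parts I–III treat them in order. Parts II and III use the inequality
$$\big|\,\|\widetilde B^\top u\|_2-\|B_F^\top u\|_2\big|\le\{\tau\,\ell(\widetilde B)\}^{1/2}.\tag{6.1}$$

**Part I:** Take $r+1$ disjoint sets of size $q'$. Let the columns of $U_0$ be flat on the first $r$ sets. On the last set there are flat vectors $\omega_1,\dots,\omega_{n_0}$ with $|\omega_j^\top\omega_k|\le1/2$ for $j\ne k$ and $\log n_0\ge cp$. To see this, draw half of the signs at random, use their negatives for the other half, and apply Hoeffding's inequality.

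For $\eta\le1/2$, form $U_j$ from $U_0$ by multiplying the first column by $\sqrt{1-\eta^2}$ and adding $\eta\omega_j$ to it. Let $\Gamma$ be diagonal, with $r_+$ entries $pv_+$ and $r_-$ entries $-pv_-$, ordered so that $|\Gamma_{11}|=pv$. Consider
$$B=\sqrt\tau\,U_j,\qquad\Sigma_e=I_p,\qquad\Theta=U_j\Gamma U_j^\top .$$
Each row of $U_j$ has at most one nonzero entry, of absolute value at most $q'^{-1/2}$. These points therefore lie in $\Xi$.

The Kullback–Leibler divergence of model $j$ from model $0$ is $T\tau^2\eta^2/\{2(1+\tau)\}$ for the panel. For the network it is at most $\|U_j\Gamma U_j^\top-U_0\Gamma U_0^\top\|_F^2/16=p^2v^2\eta^2/8$. Choose
$$\eta^2=c\min\{1,(pv^2+T\tau/p)^{-1}\}$$
with $c$ so small that the total is at most $(\log n_0)/4$. By Fano's inequality, every estimator of $j$ then has average error probability at least $1/2$ for large $p$.

Suppose that $j$ is true and $S_f\succeq I_r/2$. Then $\|(I_p-U_kU_k^\top)B_F\|_F^2$ is zero for $k=j$ and at least $\tau\eta^2/4$ for every other $k\ge1$. Minimizing $\|(I_p-U_kU_k^\top)\widetilde B\|_F$ over $k\ge1$ thus recovers $j$ whenever $\ell(\widetilde B)<\eta^2/16$. Hence $\ell(\widetilde B)\ge\eta^2/16$ with probability at least $1/2-o(1)$ for some $j$.

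If $A$ is not observed, its divergence is absent, and we may take $\eta^2=c\min\{1,p/(T\tau)\}$.

**Part II:** If $\tau<1$, then $1/(T\tau)\le\tau_*^2/\tau^2$, and Part III applies. Let $\tau\ge1$, and fix $B=B_0$ and $\Sigma_e=I_p$. Put $z=(u^\top B_0f_t)_{t\le T}$, so that $\|B_F^\top u\|_2=\|z\|_2/\sqrt T$.

Given the data, $z\sim\mathcal N(\bar z,\sigma^2I_T)$ with $\sigma^2=\tau/(1+\tau)\in[1/2,1]$. Marginally, $\bar z\sim\mathcal N(0,\tau\sigma^2I_T)$. Let $z_\parallel$ be the coordinate of $z$ along $\bar z$, and let $z_\perp$ be the orthogonal part. With probability tending to one, $z_\parallel\ge\sqrt T/2$ and $\|z_\perp\|_2\le2\sqrt T$. In this region, $\partial\|z\|_2/\partial z_\parallel\ge1/5$.

Given the data and $z_\perp$, the density of $z_\parallel$ is at most one. Consequently, $\|z\|_2$ is within $0.05$ of any statistic with probability at most $1/2+o(1)$. By (6.1), $\ell(\widetilde B)\ge1/(400T\tau)$ with probability at least $1/2-o(1)$.

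**Part III:** We first show that $\gamma=c_1\min(\tau,\tau_*)/6$ is concealable for large $p$. By the definition of $\tau_*$, at least one of the following cases occurs.

(a) $\gamma\le T^{-1/2}$. Take $\Sigma^{(0)}=\Sigma^{(1)}=2I_p$. The divergence of $P_1$ from $P_0$ is at most $T\gamma^2/16$, and Pinsker's inequality applies.

(b) $\gamma\le K_T/(2d)$ or $D_p\ge2d^2$. Take $\Sigma^{(0)}=2I_p+\gamma uu^\top$ and $\Sigma^{(1)}=2I_p$. Both satisfy Assumption 2, and $P_0=P_1$.

(c) The conditions of Lemma 8 hold.

Now consider two experiments, both with the network of Lemma 6. In experiment $b\in\{0,1\}$, draw $\Sigma_e$ as $\Sigma^{(b)}$, and let
$$Y_t=B_0f_t+b\sqrt\gamma\,u\,\xi_t+e_t ,$$
where $\xi=(\xi_t)\sim\mathcal N(0,I_T)$ is independent of the rest. Experiment 1 is our model with loadings $B_\gamma$ and first factor $(\sqrt\tau f_{1t}+\sqrt\gamma\xi_t)/\sqrt{\tau+\gamma}$. The two joint laws of the data and $(f_1,\dots,f_T)$ are within $1/4$ in total variation. Revealing $\Theta$ does not change this.

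With $z$ as in Part II, put $\beta=\|z\|_2/\sqrt T$. The quantity $\|B_F^\top u\|_2$ equals $\beta$ in experiment 0 and $\|z+\sqrt\gamma\xi\|_2/\sqrt T$ in experiment 1. With probability at least $1/2-o(1)$, we have $z^\top\xi\ge0$, $\|\xi\|_2^2\ge T/2$ and $\beta^2\le2\tau$. The value in experiment 1 is then at least
$$\sqrt{\beta^2+\gamma/2}\ge\beta+\gamma/(8\sqrt\tau).$$

Apply the total variation bound to the event $\{\|\widetilde B^\top u\|_2\ge\beta+\gamma/(16\sqrt\tau)\}$, and use (6.1). This gives
$$\sum_{b=0}^1\Pr\nolimits_b\{\ell(\widetilde B)\ge\gamma^2/(16\tau)^2\}\ge1-\tfrac14-\tfrac12-o(1).$$
Both experiments are mixtures over $\Xi$. Some point of $\Xi$ therefore has $\ell(\widetilde B)\ge c\min\{1,\tau_*^2/\tau^2\}$ with probability at least $1/8-o(1)$. ∎

## 7. Proof of Theorem 3 and Corollary 1

Step I analyzes the starting value, and Step II analyzes the iteration. Step III completes the proof of statement (i). Step IV proves statement (ii) and the corollary.

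Put $\delta_*=\tau\varepsilon+\sqrt{\tau/T}+\tau_*$, and note that $\delta_*\ge T^{-1/2}$. In Steps I and II we condition on $(A,F)\in\mathcal G$. We show that there is a constant $x_0\ge1$ such that, for every $x\ge x_0$,
$$\Pr(\|\widehat\Lambda-\Lambda_F\|_F>Cx\delta_*)\le C/x.\tag{7.1}$$

**Step I:** We have
$$S_y=L_F+T^{-1}(BF\mathcal E^\top+\mathcal EF^\top B^\top)+T^{-1}\mathcal E\mathcal E^\top .\tag{7.2}$$
Multiply by $\widehat G^\top$ on the left and by $\widehat G$ on the right. The first term is then within $C\tau\varepsilon$ of $\Lambda_F$. The cross terms have mean squared norm at most $C\tau/T$. The last term has mean $\widehat G^\top\Sigma_e\widehat G$ and total variance at most $C/T$.

Since $\|\widehat G^\top\Sigma_e\widehat G\|_F\le\delta_0/2$, Markov's inequality shows that
$$\|\Lambda_0-\Lambda_F\|_F\le\delta_0/2+x\delta_*\tag{7.3}$$
outside an event of probability at most $C/x$.

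Update $k$ moves the iterate by at most $5\delta_k/2$, so every iterate satisfies
$$\|\widehat\Lambda-\Lambda_k\|_F\le5\delta_k.\tag{7.4}$$
If $x\delta_*\ge1$, then (7.3) and (7.4) already prove (7.1).

**Step II:** Suppose that $x\delta_*<1$. Then $\tau<1/\varepsilon\le\sqrt d$, so Lemma 5 is available. Also, (7.3) gives $\|\Lambda_0-\Lambda_F\|_F\le\delta_0$.

We claim that $D_p\le c_*d^2$. Otherwise, Assumption 4 gives $D_p\ge2d^2$ or $m\ge c_*\sqrt{T\log T}$. In either case $\tau_*\ge c\,c_*$, which contradicts $\tau_*<1/x_0$ when $x_0$ is large. Since $\tau_*<1$, the truncation at one in its definition is inactive.

Fix $k$ with $\delta_k\ge x\delta_*$. Update $k$ is carried out because $\delta_k\ge T^{-1/2}$. From $\sqrt T\delta_k\ge m/\sqrt{\log(e+m)}$ we get $\log(e+\sqrt T\delta_k)\ge c\log(e+m)$. Thus
$$\frac m{h_k}\le\frac{c_*\delta_k}{c_0}+\frac{C\tau_*}{c_0},\qquad\frac{h_k^2\delta_k^2}{d^2}\le c_0^2,\qquad\frac{K_T}d+\tau\varepsilon\le\frac{\delta_k}x .$$
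With $h=h_k$ and $\delta=\delta_k$, the right side of (4.2) is at most
$$C\delta_k\{c_0^2+c_*/c_0+1/(c_0x_0)+C_*^{-1/2}\},$$
where $C$ does not depend on the four constants being chosen. Choose $c_0$ small, then $c_*$ small, and then $x_0$ and $C_*$ large, so that this is at most $\delta_k/4$. Take $c_0$ small enough also that the exponential in (4.3) is at most $e+\sqrt T\delta_k$.

For a fixed $\Lambda$ within $2\delta_k$ of $\Lambda_F$, Chebyshev's inequality now gives
$$\Pr\{\|Z_{h_k}(\Lambda)-(\Lambda_F-\Lambda)\|_F>\delta_k/2\}\le\frac{C(\tau+\sqrt T\delta_k)}{T\delta_k^2}\le\frac{C\delta_*}{\delta_k}.$$
At most $C$ points of the $k$th rounding grid lie within $2\delta_k$ of $\Lambda_F$. A union bound over these points and over all $k$ with $\delta_k\ge x\delta_*$ gives a total exceptional probability of at most $C/x$.

Outside these exceptional events, suppose that $\|\Lambda_k-\Lambda_F\|_F\le\delta_k$. Then $\Lambda_F-\bar\Lambda_k$ lies in the ball of radius $2\delta_k$. Projection onto that ball is a contraction, so
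$$\|\Lambda_{k+1}-\Lambda_F\|_F\le\|Z_{h_k}(\bar\Lambda_k)-(\Lambda_F-\bar\Lambda_k)\|_F\le\delta_{k+1}.$$
The induction continues up to the first $k$ with $\delta_k<x\delta_*$. By (7.4), $\|\widehat\Lambda-\Lambda_F\|_F\le6x\delta_*$, which proves (7.1).

**Step III:** By (4.1) and (7.1), $\|\widehat G\widehat\Lambda\widehat G^\top-L_F\|_F=O_p(\delta_*)$. The definition of $\widehat B$ then gives $\|\widehat B\widehat B^\top-L_F\|_F=O_p(\delta_*)$. On $\mathcal G$ we have $\sigma_r^2(B_F)\ge\tau/(2M)$. Lemma 1 yields $\ell(\widehat B)=O_p(\delta_*^2/\tau^2)$, which is statement (i).

**Step IV:** If $\mathcal R_{p,T}\ge1/(2C_*)$, use the zero matrix, whose loss is $O_p(1)$. Otherwise, $pv^2+T\tau/p>2C_*$. If $pv^2\ge T\tau/p$, statement (i) gives the rate.

In the remaining case $T\tau>p$, and the condition $T\le p\max(1,\tau)$ forces $T\le p\tau$. Since $\mathrm E\|BF\mathcal E^\top\|_F^2\le C\tau pT$, (7.2) and Lemma 2 give
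$$\|S_y-L_F\|_2=O_p\big(\sqrt{\tau p/T}+p/T+1\big)=O_p\big(\sqrt{\tau p/T}\big).$$
Let $\widetilde B\widetilde B^\top$ be the best rank-$r$ approximation of $S_y$, so that $\widetilde B$ is the principal components estimator. The matrix $\widetilde B\widetilde B^\top-L_F$ has rank at most $2r$ and spectral norm at most $2\|S_y-L_F\|_2$. Lemma 1 gives $\ell(\widetilde B)=O_p\{p/(T\tau)\}=O_p(\mathcal R_{p,T})$. This proves statement (ii).

For Corollary 1, note that $1/(T\tau)\le T^{-1/2}\tau_*/\tau$. If $\tau/\tau_*\to\infty$, statement (i) therefore gives $\ell(\widehat B)=o_p(1)$. If $\tau/\tau_*$ is bounded along a subsequence, then $\mathcal R_{p,T}$ is bounded away from zero along it, and Theorem 2 rules out uniform consistency. ∎

## 8. Concluding Remarks

The lower bounds carry over to any larger model that contains ours. The upper bounds are proved only for Gaussian panels that are independent over time and independent of the network, whereas ZFZ allow mixing and exponential-type tails. They concern the estimators described above, and they do not show that the joint quasi-likelihood estimator attains these rates. We have not determined the leading constants, the rate inside the window excluded by Assumption 4, or the full rate when $T>p\max(1,\tau)$.
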